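\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{{\mathbf{X}}}
\newcommand{\Y}{{\mathbf{Y}}}
\newcommand{\M}{{\mathcal{M}}}
\newcommand{\C}{{\mathcal{C}}}

\title{A Universal Base Measure For General Utility Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note shows that every metric space with compact balls carries one
measure that makes the exponential mechanism an optimal way to release a point
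privately, up to constant factors, at every privacy level and every location.
The proof also gives a pointwise form of the Vol'berg--Konyagin theorem on
doubling measures that needs no bound on the dimension.
\end{abstract}

\section{Introduction}
\label{sec:intro}

To run the exponential mechanism~\cite{MT07}, one must choose a score and a
base measure. When utility is given by a metric, the natural score is the
distance to the true answer. The base measure is harder to choose, since a
general metric space has no obvious counterpart to Lebesgue measure. Kleinberg
and Ligett~\cite{KL10} proved that if a Lipschitz function on a bounded domain
can be released to any desired accuracy with differential
privacy~\cite{DMNS06}, then one base measure is enough to do it. Their theorem
is qualitative, and their measure loses an unbounded factor even on $[0,1]$.
Can one base measure be \emph{optimal}?

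We show that it can. Every metric space with compact balls carries a measure
whose exponential mechanisms match any other mechanism for releasing a point
of the space, up to constant factors in privacy and accuracy
(Theorem~\ref{thm:main}). The competitor may be designed for a given privacy
level, a given failure probability, and an accuracy target that varies from
place to place at any slope below $1/2$. The constants depend only on that
slope, and the threshold $1/2$ is sharp. For steeper targets the measure must
depend on the competitor, but one measure can still match a different
competitor at each privacy level $2^i$ (Theorem~\ref{thm:profiles}).

Both results come from making a single measure nearly stationary for Markov
chains at all distance scales at once. The same idea yields a measure for
which the volume ratio of any two concentric balls is controlled by the local
packing number (Theorem~\ref{thm:doubling}). This extends the theorem of
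Vol'berg and Konyagin~\cite{VK87} from spaces of bounded dimension to all
spaces with compact balls, and from a global bound to a pointwise one.

\section{Definitions}
\label{sec:defs}

Databases lie in a nonempty metric space $(\X,\rho)$, answers lie in a metric
space $(\Y,\sigma)$, and the query $f:\X\to\Y$ is $1$-Lipschitz. We write
$B(y,r)$ and $B^\circ(y,r)$ for closed and open balls in $\Y$.

We always assume that $\Y$ is \emph{proper}, meaning that its closed balls are
compact. Little is lost by this. If the points of a space can be released
privately to arbitrary accuracy, then its bounded subsets are totally
bounded~\cite{KL10}, so its completion is proper.

\begin{definition}
A \emph{mechanism} $\M$ assigns to each $x\in\X$ a Borel probability measure
$\M_x$ on $\Y$. It is \emph{$\eps$-differentially private} if
$\M_x(T)\le e^{\eps\rho(x,x')}\M_{x'}(T)$ for all $x,x'\in\X$ and all Borel
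$T\subseteq\Y$.
\end{definition}

\begin{definition}
An \emph{accuracy profile} is a function $\gamma:\Y\to(0,\infty)$. It has
\emph{slope} $\theta\ge0$ if $|\gamma(y)-\gamma(z)|\le\theta\,\sigma(y,z)$ for
all $y,z$. A mechanism achieves \emph{$(\gamma,\delta)$-utility} if
\[
\M_x\bigl(B(y,\gamma(y))\bigr)\ge1-\delta\qquad\text{whenever } y=f(x).
\]
\end{definition}

Constant profiles give the notion of utility used in~\cite{KL10}. Other
profiles express, for example, a bound on relative error, or a demand for more
accuracy in some regions than in others.

\begin{definition}
The query $f$ is a \emph{submetry} if, for every $x$ and $r$, it maps the
closed ball of radius $r$ around $x$ onto $B(f(x),r)$.
\end{definition}

\begin{remark}
The basic submetry is the identity map of $\Y$, which is the usual setting for
location privacy and other forms of metric privacy~\cite{CABP13}. The quotient
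by a finite group of isometries is another, for instance the map that forgets
the vertex names of a graph, under the edge edit distance. So is a linear query
whose error is measured in the norm that defines the $K$-norm mechanism of
Hardt and Talwar~\cite{HT10}. The identity is the hardest $1$-Lipschitz query
with values in $\Y$, because a mechanism for it can be composed with any other.
\end{remark}

\begin{definition}
For a nonzero Borel measure $\mu$ on $\Y$ and $\beta>0$, the
\emph{conventional exponential mechanism}~\cite{KL10} is
\[
\C^{\mu;\beta}_x(T)=
\frac{\int_T e^{-\beta\sigma(f(x),w)}\,d\mu(w)}
     {\int_\Y e^{-\beta\sigma(f(x),w)}\,d\mu(w)} .
\]
We say that it is \emph{defined} if the denominator is finite.
\end{definition}

Whenever $\C^{\mu;\beta}$ is defined, it is $2\beta$-differentially private.
The Appendix recalls the standard proof.

\begin{remark}
For a single counting query, the geometric mechanism followed by
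post-processing is exactly optimal for every monotone loss~\cite{GRS09,GS10}.
Brenner and Nissim~\cite{BN10} showed that exact universality of this kind
already fails for sums and histograms. On a finite space, once the privacy
level, a prior and a loss are fixed, an optimal mechanism can be found by
linear programming~\cite{BCP14}, and a base measure can be fitted by the
Blahut--Arimoto iteration~\cite{OTP17}. We accept constant factors, which we do
not try to optimize, in return for a measure that depends on $\Y$ alone. We do
not consider running time.
\end{remark}

\section{A universal base measure}
\label{sec:main}

The closest result to ours is due to Boedihardjo, Strohmer and
Vershynin~\cite[Theorem~1.6]{BSV24}. For the identity map of a connected space,
they show that the counting measure on a suitable net gives the optimal
worst-case expected error, up to constant factors in privacy and accuracy. The
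net must be rebuilt for each $\eps$, and its spacing is set by the hardest
part of the space. What prevents us from combining such measures into one? The
following example shows the difficulty.

\begin{example}
Let $f$ be the identity on $[0,1]$, where clipped Laplace noise has error
$O(1/\eps)$. Let $\nu$ be a finite measure with an atom at $a$. Fix $K>0$, and
choose $y$ at distance $2K/\beta$ from $a$. As $\beta\to\infty$,
\[
\C^{\nu;\beta}_y\bigl(B(y,K/\beta)\bigr)\le
e^{2K}\,\frac{\nu\bigl(B(a,3K/\beta)\setminus\{a\}\bigr)}{\nu(\{a\})}
\longrightarrow0 .
\]
Thus the error is not $O(1/\beta)$. This rules out every mixture of measures
on nets, including the one in~\cite{KL10}. Applied to $\mathbb{Q}\cap[0,1]$,
it also shows why we pass to the completion, as one must for doubling
measures~\cite{Sak99}. Avoiding atoms is not enough: on a square with a segment
attached, area plus length fails in the same way near the junction.
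\end{example}

\begin{definition}
A set is \emph{$s$-separated} if its points are at pairwise distances greater
than $s$. Let $N(T,s)$ be the largest size of an $s$-separated subset of $T$.
For an integer $k\ge2$, let
\[
n_k(y,t)=N\bigl(B(y,t),\,(1-1/k)\,t\bigr).
\]
\end{definition}

Since $\Y$ is proper, $N(T,s)$ is finite for bounded $T$ and $s>0$. Every point
of $T$ is within distance $s$ of any maximal $s$-separated subset of $T$.

\begin{theorem}
\label{thm:main}
There is a Borel measure $\mu$, depending only on $(\Y,\sigma)$ and giving
every ball of positive radius a finite positive mass, with the following
property. Let $f$ be a submetry, let $\eps>0$ and $0<\delta\le1/4$, let
$\gamma$ be a profile of slope $\theta<1/2$, and put
$k=\lceil 2/(1-2\theta)\rceil$. Then each of these statements implies the next.
\begin{enumerate}
\item \label{it:1}
Some $\eps$-differentially private mechanism achieves $(\gamma,\delta)$-utility.
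\item \label{it:2}
For all $y\in\Y$ and $t\ge2k\gamma(y)$ we have
$n_k(y,t)\le\frac43e^{\eps t}$. If moreover some point lies at distance exactly
$t$ from $y$, then $e^{-\eps t}\le\frac43\delta$.
\item \label{it:3}
For all $y\in\Y$ and $R>0$, with $r_0=8k\gamma(y)$,
\[
\mu\bigl(B(y,R)\setminus B(y,r_0)\bigr)\le
\tfrac12\,\delta^2\,e^{165k\eps R}\,\mu\bigl(B(y,r_0)\bigr).
\]
\item \label{it:4}
For every $\beta\ge330k\eps$, the mechanism $\C^{\mu;\beta}$ is defined and
achieves $(16k\gamma,\delta^2)$-utility.
\end{enumerate}
\end{theorem}

Statement~\eqref{it:4} gives back statement~\eqref{it:1} with $\eps$ and
$\gamma$ multiplied by $O(k)$. To see what the theorem says at a single point
$y$, take $\gamma(z)=g+\sigma(y,z)/3$. The competitor may then be built with
knowledge of $y$, and at distant points it needs only a rough answer. If it has
error $g$ at $y$, then $\C^{\mu;\beta}$ has error $O(g)$ there, with
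$\beta=O(\eps)$.

The construction starts from a simple observation. Suppose that $\Y$ is finite,
$f$ is the identity, and $\M$ is as in~\eqref{it:1}. View $\M$ as a Markov
chain on $\Y$, and let $\mu$ be a stationary distribution. Then for
$A=B(y,\gamma(y))$,
\[
\mu(A)=\sum_z\mu(z)\,\M_z(A)\ge(1-\delta)\,e^{-\eps R}\,\mu(B(y,R)),
\]
which is the kind of growth bound we need. However, different chains have
different stationary distributions. We therefore run chains for all scales
together, making jumps of length about $2^j$ at rate $2^{-\alpha j}$, where
$0<\alpha<1$. Seen from any one scale, the longer jumps are rare because
$\alpha>0$, and the shorter jumps cover little distance because $\alpha<1$.

\begin{lemma}
\label{lem:balance}
Let $0<\alpha\le1/2$. For each $j\in\Z$ and $z\in\Y$, let $K_j(z,\cdot)$ be a
Borel measure of total mass at most $1$ that is concentrated on $B(z,2^j)$.
Then there is a nonzero Borel measure $\mu$, finite on bounded sets, with the
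following property. Let $j\in\Z$, $y\in\Y$, $r\ge0$, $0<s\le2^j$ and
$0<p\le1$. If $U$ is open and $K_j(z,B(y,r))\ge p$ for all $z\in U$, then
\begin{equation}
\label{eq:balance}
p\,\mu(U)\le\frac{17}{\alpha}\Bigl(\frac{2^j}{s}\Bigr)^{\alpha}
\mu\bigl(B(y,r+s)\bigr).
\end{equation}
\end{lemma}

No measurability or continuity in $z$ is assumed.

\begin{proof}
Fix a point $o\in\Y$. Obtain $\tilde K_j(z,\cdot)$ from $K_j(z,\cdot)$ by adding
a unit mass at $o$ whenever $\sigma(z,o)\le2^j$. This measure has mass at most
$2$ and is still concentrated on $B(z,2^j)$. It suffices to prove the lemma's
conclusion with $\tilde K$ in place of $K$.

{\bf Finite chains.}
For $n\ge2$, choose a finite set $\Y_n\ni o$ that comes within distance $1/n$
of every point of $B(o,n)$. Let $\pi_n:\Y\to\Y_n$ send each point to a nearest
point of $\Y_n$, with ties broken in a fixed order. For $z\in\Y_n$ and $w\in\Y$,
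\begin{equation}
\label{eq:proj}
\sigma(z,\pi_n(w))\le\sigma(z,w)+\sigma(w,\pi_n(w))\le2\sigma(z,w).
\end{equation}
Consider the continuous-time Markov chain on $\Y_n$ that jumps from $z$ to
$z'\ne z$ at rate
\[
\sum_{l\in\Z}2^{-\alpha l}\,\tilde K_l\bigl(z,\pi_n^{-1}(z')\bigr).
\]
The rate is finite, since by~\eqref{eq:proj} the terms with
$2^{l+1}<\sigma(z,z')$ vanish. Let $\mu_n$ be a stationary distribution of this
finite chain. For every function $\varphi$ we then have
\begin{equation}
\label{eq:stationary}
\sum_{z\in\Y_n}\mu_n(z)\,L\varphi(z)=0,\qquad
L\varphi(z)=\sum_{l\in\Z}2^{-\alpha l}
\int\bigl(\varphi(\pi_n(w))-\varphi(z)\bigr)\,\tilde K_l(z,dw).
\end{equation}

{\bf The inequality for $\mu_n$.}
Let $j,y,r,s,p,U$ be as in the statement. In this step $U$ need not be open.
Suppose that $B(y,r)\subseteq B(o,n)$ and $1/n\le s/2$. Write $B=B(y,r+s)$ and
\[
\varphi(w)=\min\Bigl\{1,\ \max\bigl\{0,\ \tfrac2s\,(r+s-\sigma(y,w))\bigr\}\Bigr\}.
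\]
This function is $(2/s)$-Lipschitz, vanishes outside $B$, and equals $1$ on
$B(y,r+s/2)$. In particular $\varphi(\pi_n(w))=1$ for $w\in B(y,r)$.

If $z\in\Y_n\setminus B$, every term of $L\varphi(z)$ is nonnegative. If also
$z\in U$, the term $l=j$ is at least $2^{-\alpha j}p$. For an arbitrary
$z\in\Y_n$, inequality~\eqref{eq:proj} gives
\[
-L\varphi(z)\le2\sum_{l\in\Z}2^{-\alpha l}\min\Bigl\{1,\frac{2^{l}}{s/4}\Bigr\}
\le2\Bigl(\frac s4\Bigr)^{-\alpha}
\Bigl(\frac1{1-2^{-(1-\alpha)}}+\frac1{1-2^{-\alpha}}\Bigr)
\le\frac{16}{\alpha}\,s^{-\alpha}.
\]
Here we split the sum into two geometric series at $2^l=s/4$, and used
$\alpha\le1/2$ together with $1-2^{-u}\ge u/2$ for $0\le u\le1$.
Now~\eqref{eq:stationary} yields
\[
2^{-\alpha j}\,p\,\mu_n(U\setminus B)\le\frac{16}{\alpha}\,s^{-\alpha}\mu_n(B).
\]
Since $p\,\mu_n(U\cap B)\le\mu_n(B)$ and $s\le2^j$, the measure $\mu_n$
satisfies~\eqref{eq:balance}.

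{\bf The limit.}
Apply the previous step with $y=o$, $r=0$, $s=p=1$, $j\ge0$ and $U=B(o,2^j)$.
The extra mass at $o$ makes this legitimate for all $n\ge2$, and we get
\[
\mu_n\bigl(B(o,2^j)\bigr)\le\frac{17}{\alpha}\,2^{\alpha j}\,\mu_n\bigl(B(o,1)\bigr).
\]
Taking $j$ large shows that $\mu_n(B(o,1))>0$. Rescale $\mu_n$ so that this
mass is $1$. The rescaled measures are bounded on each ball, uniformly in $n$.
As $\Y$ is proper, a subsequence converges, against all continuous functions of
compact support, to a Borel measure $\mu$ that is finite on bounded sets. Along
this subsequence, $\mu(U)\le\liminf\mu_n(U)$ for open $U$ and
$\mu(F)\ge\limsup\mu_n(F)$ for compact $F$; see~\cite[Section~1.4]{AFP00}.
Hence $\mu(B(o,1))\ge1$. Each instance of~\eqref{eq:balance} holds for $\mu_n$
when $n$ is large, and so it holds for $\mu$.
\end{proof}

We now choose the jumps. From each starting point, they aim at the nearby
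points whose packing numbers are small.

\begin{lemma}
\label{lem:local}
There is a Borel measure $\mu$, giving every ball of positive radius a finite
positive mass, such that the following holds for all $y\in\Y$, $r>0$ and
integers $k\ge2$, $m\ge1$. If $n_k(y,t)\le2^m$ for all $t\in[r/4,8r]$, then
\[
\mu\bigl(B(y,2r)\bigr)\le2^{8km}\,\mu\bigl(B(y,r)\bigr).
\]
\end{lemma}

\begin{proof}
For $z\in\Y$, $j\in\Z$, $k\ge2$ and $m\ge1$, let
\[
S=S_{z,j,k,m}=\bigl\{c\in B(z,2^j):\ n_k(c,t)\le2^m
\text{ for all }t\in[2^{j-3},2^{j+1}]\bigr\}.
\]
Suppose that $S$ is nonempty. It is covered by one ball of radius $2^{j+1}$
centered in $S$. Given a cover of $S$ by balls of radius
$t\in(2^{j-3},2^{j+1}]$ centered in $S$, replace each center $c$ by a maximal
$(1-1/k)t$-separated subset of $S\cap B(c,t)$. This gives a cover by balls of
radius $(1-1/k)t$, again centered in $S$, and it multiplies the number of balls
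by at most $2^m$. Because $(1-1/k)^{3k}<1/16$, at most $3k$ rounds produce a set
$C_{z,j,k,m}\subseteq S$ of at most $2^{3km}$ points that comes within distance
$2^{j-3}$ of every point of $S$.

Let $K_j(z,\cdot)$ be the sum over $k$ and $m$ of $2^{-k-m}$ times the uniform
distribution on $C_{z,j,k,m}$, omitting the terms for which $S$ is empty. Let
$\mu$ be given by Lemma~\ref{lem:balance} with $\alpha=1/2$.

Suppose that $y,r,k,m$ satisfy the hypothesis. Choose $j$ with $2r<2^j\le4r$,
and put $U=B^\circ(y,2^j)\supseteq B(y,2r)$. Since
$[2^{j-3},2^{j+1}]\subseteq[r/4,8r]$, we have $y\in S_{z,j,k,m}$ for every
$z\in U$. Since $2^{j-3}\le r/2$, it follows that
$K_j(z,B(y,r/2))\ge2^{-k-m-3km}$. Apply~\eqref{eq:balance} to this ball with
$s=r/2$:
\[
\mu(B(y,2r))\le34\sqrt8\cdot2^{k+m+3km}\,\mu(B(y,r))\le2^{8km}\,\mu(B(y,r)).
\]
The last step uses $34\sqrt8<2^7$, $k+m\le km+1$ and $km\ge2$.

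Finally, for any $y$ and $r$ the hypothesis holds with $k=2$ and some $m$. If
$B(y,r)$ had mass zero, then so would $B(y,2^ir)$ for every $i$, contradicting
$\mu\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu$ be the measure from Lemma~\ref{lem:local}, and fix $y\in\Y$.

{\bf \eqref{it:1} $\Rightarrow$ \eqref{it:2}}
This is a packing argument, as in~\cite{HT10}. Let $\M$ be the given mechanism.
A submetry is onto, so we may choose $x$ with $f(x)=y$. Write
$A_z=B(z,\gamma(z))$. Every $z\in B(y,t)$ is the image of a database within
distance $t$ of $x$, and therefore
\[
\M_x(A_z)\ge(1-\delta)e^{-\eps t}\ge\tfrac34e^{-\eps t}.
\]
Our choice of $k$ gives $\theta\le1/2-1/k$. Hence, for $t\ge2k\gamma(y)$ and
$z\in B(y,t)$,
\[
\gamma(z)\le\gamma(y)+\theta t\le\tfrac12(1-1/k)\,t .
\]
So the balls $A_z$ are disjoint as $z$ ranges over any $(1-1/k)t$-separated
subset of $B(y,t)$, which shows that $n_k(y,t)\le\frac43e^{\eps t}$. If
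$\sigma(y,z)=t$, then $A_z$ is disjoint from $A_y$, and
$\frac34e^{-\eps t}\le\M_x(A_z)\le\delta$.

{\bf \eqref{it:2} $\Rightarrow$ \eqref{it:3}}
Put $r_i=2^ir_0$ for $i\ge0$, and call $i$ \emph{occupied} if
$B(y,r_{i+1})\ne B(y,r_i)$. For occupied $i$, the second part of~\eqref{it:2}
gives
\begin{equation}
\label{eq:occupied}
e^{-2\eps r_i}\le\tfrac43\delta\le\tfrac13 .
\end{equation}
Since $r_i/4\ge2k\gamma(y)$, the first part of~\eqref{it:2} lets us apply
Lemma~\ref{lem:local} at radius $r_i$ with
$m=\lceil\log_2(\frac43e^{8\eps r_i})\rceil$. By~\eqref{eq:occupied} we have
$2^m\le\frac83e^{8\eps r_i}\le e^{10\eps r_i}$, so
\[
\mu(B(y,r_{i+1}))\le e^{80k\eps r_i}\,\mu(B(y,r_i)).
\]
This also holds, trivially, when $i$ is not occupied. Multiplying these
inequalities gives $\mu(B(y,r_{i+1}))\le e^{160k\eps r_i}\mu(B(y,r_0))$ for all
$i$.

If $B(y,R)\setminus B(y,r_0)$ is empty, there is nothing to prove. Otherwise
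let $i$ be the largest occupied index with $r_i<R$. Then
$B(y,R)\subseteq B(y,r_{i+1})$, and~\eqref{eq:occupied} gives
$e^{-8\eps R}\le\frac19(\frac43\delta)^2\le\frac12\delta^2$. Thus
\[
\mu(B(y,R))\le e^{160k\eps R}\mu(B(y,r_0))
\le\tfrac12\delta^2e^{(160k+8)\eps R}\mu(B(y,r_0)),
\]
and $160k+8\le165k$.

{\bf \eqref{it:3} $\Rightarrow$ \eqref{it:4}}
Use $e^{-\beta u}=\int_u^\infty\beta e^{-\beta R}\,dR$ and
$165k\eps\le\beta/2$ to obtain
\begin{align*}
\int_{\Y\setminus B(y,2r_0)}e^{-\beta\sigma(y,w)}\,d\mu(w)
&=\int_{2r_0}^\infty\beta e^{-\beta R}\,
  \mu\bigl(B(y,R)\setminus B(y,2r_0)\bigr)\,dR\\
&\le\tfrac12\delta^2\mu(B(y,r_0))\int_{2r_0}^\infty\beta e^{-\beta R/2}\,dR
=\delta^2e^{-\beta r_0}\mu(B(y,r_0)).
\end{align*}
In particular the denominator of $\C^{\mu;\beta}_x$ is finite when $f(x)=y$. It
is also at least $e^{-\beta r_0}\mu(B(y,r_0))>0$. The error therefore exceeds
$2r_0=16k\gamma(y)$ with probability at most $\delta^2$.
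\end{proof}

\begin{example}
\label{ex:star}
At slope $1/2$ no mechanism of any kind is universal. Let $\Y$ consist of a hub
$o$ and $n$ leaves, each at distance $1$ from $o$ and $2$ from the other leaves,
and let $f$ be the identity. For a leaf $y$, consider the mechanism with
outputs in $\{y,o\}$ that returns $y$ with probability $3/4$ on input $y$, and
with probability $1/4$ on all other inputs. It is $(\ln3)$-differentially
private. For every $g>0$ it achieves $(\gamma,1/4)$-utility with
$\gamma(z)=g+\sigma(y,z)/2$. A single mechanism that met all these profiles up
to a constant factor would return each leaf exactly with probability at least
$3/4$. Comparing with the input $o$ shows that its privacy parameter would be
at least $\ln(3n/4)$.
\end{example}

Because Theorem~\ref{thm:main} treats all $\gamma$ and $\delta$ together, the
same measure serves every loss function.

\begin{corollary}
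\label{cor:loss}
Let $f$ be a submetry, let $\ell:[0,\infty)\to[0,\infty)$ be nondecreasing, and
let $V>0$. Suppose that the error $E'$ of some $\eps$-differentially private
mechanism satisfies $\mathbb{E}\,\ell(E')\le V$ on every input. Then for
$\beta\ge660\eps$, the error $E$ of $\C^{\mu;\beta}$ satisfies
$\mathbb{E}\,\ell(E/33)\le5V$ on every input.
\end{corollary}

\begin{proof}
Fix $u\ge4V$. We claim that $\Pr[\ell(E/33)>u]\le(V/u)^2$. We may assume that
$g=\inf\{t:\ell(t)>u\}$ is finite. For every constant $\gamma>g$, Markov's
inequality shows that the given mechanism achieves $(\gamma,V/u)$-utility.
Applying Theorem~\ref{thm:main} with $k=2$ and letting $\gamma$ decrease to
$g$, we get $\Pr[E>32g]\le(V/u)^2$. Since $\ell(0)\le V<u$, the event
$\ell(E/33)>u$ forces both $E>0$ and $E\ge33g$, hence $E>32g$. This proves the
claim, and so $\mathbb{E}\,\ell(E/33)\le4V+\int_{4V}^\infty(V/u)^2\,du\le5V$.
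\end{proof}

\begin{remark}
Boedihardjo et al.~\cite[Section~1.4, question~(ii)]{BSV24} ask whether
connectedness can be dropped from their theorem by adding their ``diametric
scale'' to their ``entropic scale''. For proper spaces, and up to the values of
the constants, the answer is yes, and $\mu$ attains the bound. Let $s$ exceed
both scales at privacy level $\eps$, so that $N(B(y,t),s)\le e^{\eps t}$ and
$\operatorname{diam}B(y,t)\le se^{\eps t}$ for all $y$ and $t$. Then
statement~\eqref{it:2} holds for every constant $\gamma\ge s$, with $k=2$ and
$\delta=s/(4\gamma)$. Integrating the tail bounds in~\eqref{it:4} shows that
$\C^{\mu;660\eps}$ has expected error at most $34s$. The matching lower bounds
are Theorems~3.1 and~3.2 of~\cite{BSV24}.
\end{remark}

\section{A base measure for arbitrary profiles}
\label{sec:profiles}

Example~\ref{ex:star} shows that steep profiles can conflict with one another
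at the same privacy level. A designer must then decide which points to favor,
and may decide differently at different levels. Can exponential mechanisms
still carry out these decisions? They can, and again one measure is enough.

\begin{theorem}
\label{thm:profiles}
Let $f$ be a submetry and let $I\subseteq\Z$. For each $i\in I$, let $\gamma_i$
be any profile for which some $2^i$-differentially private mechanism $\M^i$
achieves $(\gamma_i,1/2)$-utility. Then there is one measure $\mu$ with the
following property. For all $i\in I$, $\eps=2^i$, $\beta\ge4\eps$ and
$0<\delta<1$, the mechanism $\C^{\mu;\beta}$ is defined and achieves
$(\gamma,\delta)$-utility for
\[
\gamma(y)=\Bigl(1+\frac{4\eps}{\beta}\Bigr)\gamma_i(y)+\frac{6+\ln(1/\delta)}{\eps}.
\]
\end{theorem}

\begin{proof}
For each $z\in\Y$ choose a database $x(z)$ with $f(x(z))=z$, and define
\[
K_j(z,T)=\sum_{i\in I,\ i\ge-j}2^{-(i+j+1)}\,\M^i_{x(z)}\bigl(T\cap B(z,2^j)\bigr).
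\]
The weights sum to at most $1$. Let $\mu$ be given by Lemma~\ref{lem:balance}
with $\alpha=1/2$.

Fix $i\in I$ and $y\in\Y$, and put $g=\gamma_i(y)$ and $\Gamma=g+1/\eps$. Given
$R\ge\Gamma$, choose $j$ with $2R\le2^j<4R$. Then $1\le2^{i+j}<4\eps R$, so
$\M^i$ appears in $K_j$ with weight at least $1/(8\eps R)$. Let
$z\in B^\circ(y,R)$. We have $B(y,g)\subseteq B(z,2^j)$, and some preimage of
$y$ lies within distance $R$ of $x(z)$. Privacy and utility of $\M^i$ now give
\[
K_j(z,B(y,g))\ge\frac{e^{-\eps R}}{16\eps R}.
\]
Apply~\eqref{eq:balance} with $s=1/\eps$, and use $u^{3/2}\le0.42\,e^u$ for
$u\ge0$:
\[
\mu(B^\circ(y,R))\le1088\,(\eps R)^{3/2}e^{\eps R}\,\mu(B(y,\Gamma))
\le500\,e^{2\eps R}\,\mu(B(y,\Gamma)).
\]
Since $\mu\ne0$, this implies $\mu(B(y,\Gamma))>0$. For $t\ge\Gamma$ and
$\beta\ge4\eps$ it also implies
\[
\int_{\Y\setminus B(y,t)}e^{-\beta\sigma(y,w)}\,d\mu(w)
\le\int_t^\infty\beta e^{-\beta R}\mu(B^\circ(y,R))\,dR
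\le1000\,e^{-(\beta-2\eps)t}\,\mu(B(y,\Gamma)).
\]
So when $f(x)=y$, the denominator of $\C^{\mu;\beta}_x$ is finite, and it is at
least $e^{-\beta\Gamma}\mu(B(y,\Gamma))$. The error therefore exceeds
\[
t=\frac{\beta\Gamma+\ln(1000/\delta)}{\beta-2\eps}
\]
with probability at most $\delta$. Finally, $t\le\gamma(y)$, because
$\beta/(\beta-2\eps)\le1+4\eps/\beta\le2$, $\beta-2\eps\ge2\eps$ and
$\ln1000<7$.
\end{proof}

\section{A pointwise theorem on doubling measures}
\label{sec:doubling}

Suppose that $N(B(y,R),r)\le A(R/r)^d$ for all $y$ and all $r\le R$. Vol'berg
and Konyagin~\cite{VK87} proved that if $\Y$ is compact, then for each $\eta>0$
it carries a nonzero measure with
$\mu(B(y,R))\le A'(R/r)^{d+\eta}\mu(B(y,r))$. They also showed that $\eta=0$ is
not always possible. Luukkainen and Saksman~\cite{LS98} extended the theorem to
complete spaces by a limiting argument like the one in
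Lemma~\ref{lem:balance}. The original construction and the later ones
in~\cite{Wu98,KRS12} pass mass from coarse scales to fine ones, using the same
dimension bound everywhere. Lemma~\ref{lem:balance} needs no such bound, and it
charges each pair of balls only for its own packing number.

\begin{theorem}
\label{thm:doubling}
Let $0<\eta\le1$. Every nonempty proper metric space carries a nonzero Borel
measure $\mu$, finite on bounded sets, such that for all points $y$ and all
$0<r\le R$,
\[
\mu\bigl(B(y,R)\bigr)\le\frac{800}{\eta^2}\Bigl(\frac Rr\Bigr)^{\eta}\,
N\bigl(B(y,4R),\,r/4\bigr)\;\mu\bigl(B(y,r)\bigr).
\]
\end{theorem}

\begin{proof}
Put $\alpha=\eta/2$. For $z\in\Y$, $j\in\Z$ and $m\ge0$, let $D_{z,j,m}$ be a
maximal $2^{j-m}$-separated subset of $B(z,2^j)$. Let $K_j(z,\cdot)$ be the sum
over $m$ of $(1-2^{-\alpha})2^{-\alpha m}$ times the uniform distribution on
$D_{z,j,m}$, and let $\mu$ be given by Lemma~\ref{lem:balance}.

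Given $y$, $r$ and $R$, write $N=N(B(y,4R),r/4)$. Choose $j$ and $m$ with
$R<2^j\le2R$ and $r/4<2^{j-m}\le r/2$, so that $1\le2^m<8R/r$. For
$z\in B^\circ(y,2^j)$, the set $D_{z,j,m}$ meets $B(y,r/2)$. It is also an
$(r/4)$-separated subset of $B(y,4R)$. Hence
\[
K_j\bigl(z,B(y,r/2)\bigr)\ge\frac{\alpha}{2N}\Bigl(\frac{8R}{r}\Bigr)^{-\alpha}.
\]
Applying~\eqref{eq:balance} to this ball with $s=r/2$ gives
\[
\mu(B(y,R))\le\frac{34\cdot32^{\alpha}}{\alpha^2}
\Bigl(\frac Rr\Bigr)^{2\alpha}N\,\mu(B(y,r)),
\]
and $34\cdot32^\alpha/\alpha^2\le136\sqrt{32}/\eta^2<800/\eta^2$.
\end{proof}

\begin{remark}
A complete space with $N(B(y,R),r)\le A(R/r)^d$ is proper, so
Theorem~\ref{thm:doubling} contains the existence theorems
of~\cite{VK87,LS98} stated above. Its linear dependence on $N$ is the best
possible, up to moving the center and rescaling the radii. Indeed, $B(y,5R)$
contains $N$ disjoint balls of radius $r/8$ centered in $B(y,4R)$. For any
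measure $\nu$, one of their centers $z$ therefore satisfies
$\nu(B(z,9R))\ge N\,\nu(B(z,r/8))$.
\end{remark}

\appendix
\section{Appendix}

\begin{lemma}[\cite{MT07,KL10}]
If $f$ is $1$-Lipschitz and $\C^{\mu;\beta}$ is defined, then $\C^{\mu;\beta}$
is $2\beta$-differentially private.
\end{lemma}

\begin{proof}
For $x,x'\in\X$ and $w\in\Y$ we have
$|\sigma(f(x),w)-\sigma(f(x'),w)|\le\rho(x,x')$. Replacing $x'$ by $x$
therefore multiplies the numerator of $\C^{\mu;\beta}_{x'}(T)$ by at most
$e^{\beta\rho(x,x')}$ and the denominator by at least $e^{-\beta\rho(x,x')}$.
\end{proof}

\end{document}
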